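\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\osc}{\operatorname*{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Mixed feedback is necessary for leading-eigenvector rhythm design with scalar coupling: exact limits and optimal nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network of fast-slow mixed-feedback systems, the rhythm born at the first Hopf bifurcation copies the leading eigenvector of the adjacency matrix, provided that the slow rate is small enough for the network at hand. Juarez-Alvarez and Franci proved this and asked whether the mixed-feedback structure is necessary. We answer their question for identical finite-dimensional nodes with one input and one output, with the self-gain as bifurcation parameter, and we determine exactly how much a change of node can improve their theorem. Call \emph{resolution} of a node the least $\delta$ such that this leading-eigenvector rule holds on every network whose spectral gap, scaled by the coupling strength, exceeds $\delta$. No node has resolution zero. If the resolution is finite, the linearized node is a first-order system closed by a passive, lagging negative feedback. Normalize time so that this first-order system has unit input gain. If the node has $n$ states, starts oscillating at frequency $\omega_0$ when isolated, and has feedback modes that decay at rate at least $\eps>0$, then
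\[
\delta\ \geqslant\ \eps\left(\frac1\pi\int_0^\pi U_{n-2}\Big(\sqrt{1+\omega_0^2/\eps^2}\,\cos\psi\Big)^2\dd\psi\right)^{-1},
\]
where $U_k$ is the Chebyshev polynomial of the second kind. For all $n\geqslant2$ and $\eps,\omega_0>0$ the bound is attained by a fast variable that drives a cascade of $n-1$ identical lags, and the optimal transfer function is unique up to its leak. The original two-state node is optimal, with $\delta=\eps$. One more slow variable gives $\delta=\eps^2/2$ at the same rate and frequency. The proof rests on a sharp gain-phase inequality for rational functions. All results concern the onset of the rhythm.
\end{abstract}

\section{Introduction}

Fast positive feedback combined with slow negative feedback is a recurring motif in biological oscillators and in their electronic counterparts~\cite{sepulchre}. For a single oscillator, it leads to systematic design procedures~\cite{che}. Juarez-Alvarez and Franci~\cite{JF} carried the motif over to networks. They showed that, as the self-gain of the nodes increases, the resting state undergoes a Hopf bifurcation whose amplitudes and phases are those of the leading eigenvector of the adjacency matrix. We call this the \emph{leading-eigenvector rule}. It reduces rhythm design to linear algebra, and it has since been used to generate reference rhythms for adaptive controllers~\cite{venegas}.

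The theorem of~\cite{JF} requires the slow rate $\eps$ to lie below an unspecified threshold that depends on the network. One may hope that a better node would remove this requirement. The authors also leave open whether mixed feedback is needed for the rule at all~\cite[Discussion]{JF}. This paper settles both points for identical finite-dimensional nodes coupled through one scalar input and one scalar output, when the bifurcation parameter is the self-gain. We measure a node by its \emph{resolution}, the spectral gap above which it obeys the rule on every network.

Our first contribution is an impossibility result. Every node violates the rule on some network with at most three vertices. This statement holds even when the nodes are coupled through all of their states.

The second contribution is a converse to~\cite{JF}. The linearization of a scalar-coupled node with finite resolution always has a mixed-feedback form. The input drives a first-order variable, and the remaining dynamics act on that variable as a passive, lagging negative feedback.

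The third and main contribution is the exact value of the best resolution of such a node, given its number of states, the decay rate of its feedback and its onset frequency. The lower bound allows arbitrary real or complex feedback poles. It implies that a node of fixed order can resolve gaps that are small relative to its frequency only if its feedback is slow relative to that frequency.

The fourth contribution is a family of nodes that attain the bound for all values of the three parameters. Its two-state member is the node of~\cite{JF}, for which the missing threshold turns out to be $\eps<\text{gap}$. At the rate and frequency of that node, the $n$-state member resolves gaps of order $\eps^{n-1}$.

Several ingredients are known. Splitting a network of identical systems into modes, and reading their stability from a Nyquist curve, is standard~\cite{pecora,fax,hara}. Iwasaki~\cite{iwasaki} related oscillation profiles to an extremal eigenvalue of the connectivity matrix by harmonic balance; see also~\cite{hori}. Which adjacency eigenvalues can become critical is studied in~\cite{golubitsky}, and the role of relative degree and of zeros in coupling-induced oscillations in~\cite{pogromsky}. Our key inequality is a finite-order gain-phase limit in the tradition of Bode and Fano~\cite{bode,fano}. For fixed poles, its proof adapts the interpolation method behind the Bernstein--Szeg\H{o} inequalities and their rational versions~\cite{borwein,kalmykov}. The optimal real part is the Chebyshev pattern familiar from Dolph's antenna arrays~\cite{dolph}. To our knowledge, the sharp inequality over all pole positions is new, as are the resulting limits on rhythm design.

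Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:model} presents the model, and Section~\ref{sec:problem} formulates the problem. Sections~\ref{sec:nogo} to~\ref{sec:design} contain the four contributions in order, and Section~\ref{sec:disc} discusses their scope. Technical proofs are in the appendices.

\section{Mathematical preliminaries}\label{sec:prelim}

A polynomial or a matrix is \emph{Hurwitz} if all of its roots or eigenvalues have negative real part. A real rational function is \emph{positive real}, or \emph{passive}, if its real part is non-negative wherever it is defined in $\re s>0$. Poles are counted with multiplicity. For a real function $f$ we write $\osc f=\sup f-\inf f$. Transposition, without conjugation, is denoted by $^t$.

A \emph{network} is a pair $(A,\beta)$, where $\beta>0$ and $A\in\R^{N\times N}$ has a \emph{strictly leading} eigenvalue $\mu_1$. This means that $\mu_1$ is simple and that $\re\mu<\re\mu_1$ for every eigenvalue $\mu\notin\{\mu_1,\bar\mu_1\}$. We take $\im\mu_1\geqslant0$. The \emph{gap} of the network is
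\[
\beta\min\{\re\mu_1-\re\mu:\ \mu\in\sigma(A)\setminus\{\mu_1,\bar\mu_1\}\},
\]
and it is infinite if there is no such $\mu$. A vector is \emph{modulus-homogeneous} if all of its entries have the same modulus.

The Chebyshev polynomials of the first and second kind are $T_m$ and $U_m$. We use the identity
\begin{equation}\label{eq:TU}
T_m(2x^2-1)-1=2(x^2-1)\,U_{m-1}(x)^2 .
\end{equation}
Given $\eps,\omega_0>0$ and an integer $m\geqslant1$, we put
\begin{equation}\label{eq:Gamma}
\gamma=\sqrt{1+\frac{\omega_0^2}{\eps^2}},\qquad
\Gamma_m=\frac1\pi\int_0^\pi U_{m-1}(\gamma\cos\psi)^2\dd\psi,\qquad
X(\omega)=2\,\frac{\eps^2+\omega_0^2}{\eps^2+\omega^2}-1 .
\end{equation}
For example, $\Gamma_1=1$, $\Gamma_2=2\gamma^2$ and $\Gamma_3=6\gamma^4-4\gamma^2+1$. The function $X$ maps $[\omega_0,\infty)$ onto $(-1,1]$ and exceeds $1$ for $|\omega|<\omega_0$.

\section{Networks of identical nodes}\label{sec:model}

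A \emph{node} is a smooth system $\dot\xi=f(\xi,u)$ with state $\xi\in\R^n$, scalar input $u$ and scalar output $x$, whose state and output are at rest at zero when $u=0$. We connect $N$ copies by
\begin{equation}\label{eq:net}
u_j=\alpha x_j+\beta\sum_{k=1}^NA_{jk}x_k ,
\end{equation}
where the self-gain $\alpha\in\R$ is the bifurcation parameter. The node of~\cite{JF} is
\begin{equation}\label{eq:JF}
\dot x=-x-y+S(u),\qquad \dot y=\eps(x-y),\qquad 0<\eps<1 .
\end{equation}
Throughout, $S$ is a smooth sigmoid with $S(0)=S''(0)=0$, $S'(0)=1$ and $S'''(0)<0$.

Let $\dot\xi=F\xi+bu$, $x=c^t\xi$, be the linearization of the node. Its transfer function is $G(s)=c^t(sI-F)^{-1}b=P(s)/Q(s)$, where $Q(s)=\det(sI-F)$ and $\deg P<n$. The Jacobian of the network at the origin is
\[
J(\alpha)=I_N\otimes F+(\alpha I_N+\beta A)\otimes bc^t .
\]
Triangularizing $A$ gives
\begin{equation}\label{eq:modes}
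\det(sI-J(\alpha))=\prod_{\mu\in\sigma(A)}\chi_{\alpha+\beta\mu}(s),\qquad
\chi_z(s)=\det(sI-F-zbc^t)=Q(s)-zP(s).
\end{equation}
If $Aw=\mu w$ and $e$ is an eigenvector of $F+(\alpha+\beta\mu)bc^t$, then $w\otimes e$ is an eigenvector of $J(\alpha)$. Its vector of outputs is $(c^te)w$. When $P\not\equiv0$ we write
\[
Z=1/G,\qquad Z(i\omega)=R(\omega)+iV(\omega).
\]
Away from the zeros of $P$, the roots of $\chi_z$ are the solutions of $Z(s)=z$.

\section{The leading-eigenvector rule: problem formulation and results overview}\label{sec:problem}

\subsection{Resolution of a node}

\begin{definition}[\textbf{Leading-eigenvector rule}]\label{def:rule}
A node \emph{obeys the rule} on a network $(A,\beta)$ if there is $\alpha^*\in\R$ such that:
\begin{enumerate}
\item[(i)] $J(\alpha)$ is Hurwitz for all $\alpha<\alpha^*$;
\item[(ii)] the only imaginary eigenvalues of $J(\alpha^*)$ are a simple pair $\pm i\omega$ with $\omega>0$, and this pair crosses the axis with positive speed as $\alpha$ increases;
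\item[(iii)] the outputs of the eigenvector for $i\omega$ form an eigenvector of $A$ for $\mu_1$.
\end{enumerate}
\end{definition}

These are the properties established in~\cite[Theorem~1 and Proposition~1]{JF} for node~\eqref{eq:JF}, a fixed network and small enough $\eps$. That paper also assumes $0<\beta\re\mu_1<1$, which makes $\alpha^*$ positive. We omit this normalization because adding a multiple of $I_N$ to $A$ only translates $\alpha$.

\begin{definition}[\textbf{Resolution}]
The \emph{resolution} $\delta\in[0,\infty]$ of a node is the infimum of the numbers $g\geqslant0$ such that the node obeys the rule on every network with gap larger than $g$.
\end{definition}

A designer who uses a node of resolution $\delta$ may choose any adjacency matrix with gap above $\delta$, and may then ignore the rest of its spectrum. We ask which nodes have finite resolution and how small the resolution can be.

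\subsection{Summary of results}

Proposition~\ref{prop:nogo} shows that $\delta>0$. Theorem~\ref{th:structure} shows that $\delta<\infty$ forces $Z(s)=s+a_0+K(s)$ with $K$ passive, after a rescaling of time. If $K$ is stable, it also identifies $\delta$ with the ripple of $\re K(i\omega)$ above the onset frequency $\omega_0$. To oscillate at $\omega_0$, the node needs $\im K(i\omega_0)=-\omega_0$. Theorem~\ref{th:bode} gives the least ripple compatible with this imaginary part, and Theorem~\ref{th:lower} is the resulting lower bound. Theorem~\ref{th:optimal} shows that the extremal filter defines a node that attains the bound.

\section{No node obeys the rule on every network}\label{sec:nogo}

In this section only, we allow coupling through all states and any continuous dependence on $\alpha$.

\begin{proposition}\label{prop:nogo}
Let $F(\alpha)$ and $H(\alpha)$ be continuous families of real $n\times n$ matrices, and let $J(\alpha)=I_N\otimes F(\alpha)+\beta A\otimes H(\alpha)$. There is a network with $N\leqslant3$ for which no $\alpha^*$ has all of the following properties: $J(\alpha)$ is Hurwitz for $\alpha<\alpha^*$; the imaginary eigenvalues of $J(\alpha^*)$ are one simple nonzero pair; and $F(\alpha^*)+\beta\mu_1H(\alpha^*)$ has an imaginary eigenvalue. In particular, every node has resolution $\delta>0$.
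\end{proposition}

\begin{proof}
Suppose otherwise and take $\beta=1$. Networks with $N\leqslant2$ show that, for each $z\in\mathbb C$, there is a first value $\alpha(z)$ at which $F(\alpha)+zH(\alpha)$ is not Hurwitz. Let $\re z>\re z'$, with one of $z,z'$ real. A network with $N\leqslant3$ whose spectrum consists of $z$, $z'$ and their conjugates gives $\alpha(z)\leqslant\alpha(z')$.

Thus $\alpha(\cdot)$ is monotone on $\R$, and so its restriction to $\R$ is continuous at some $u_0$. For all $v\in\R$ and $\eta>0$ we have $\alpha(u_0+\eta)\leqslant\alpha(u_0+iv)\leqslant\alpha(u_0-\eta)$. Hence $\alpha(u_0+iv)=\alpha(u_0)=:\alpha_0$, and $M(v)=F(\alpha_0)+(u_0+iv)H(\alpha_0)$ has an imaginary eigenvalue for every $v$.

The imaginary eigenvalues of $M(0)$ are a simple pair $\pm i\omega$. They continue analytically as $\lambda(v)$ and $\overline{\lambda(-v)}$. Therefore $\re\lambda(v)\cdot\re\lambda(-v)=0$ for small $v$, and analyticity gives $\re\lambda\equiv0$. So $M(v)$ has two imaginary eigenvalues for small $v\neq0$. The network with spectrum $u_0\pm iv$ then has four, a contradiction.
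\end{proof}

The Stuart--Landau oscillator is proposed in~\cite{JF} as a test case. With its usual coupling through the complex state,
\[
\dot\xi_j=(\alpha+i\Omega-|\xi_j|^2)\xi_j+\beta\kappa\sum_kA_{jk}\xi_k,\qquad\kappa\in\mathbb C\setminus\{0\},
\]
it fails at arbitrarily large gaps. Indeed, the Jacobian has the eigenvalues $\alpha+i\Omega+\beta\kappa\mu$ and their conjugates. If $\kappa$ is real and $\mu_1$ is not, the modes $\mu_1$ and $\bar\mu_1$ bring four eigenvalues to the axis at once. If $\kappa$ is not real, a non-leading pair with a large imaginary part becomes unstable first.

\section{Finite resolution forces a mixed-feedback structure}\label{sec:structure}

Call a node \emph{admissible} if it obeys the rule on every network with infinite gap. These networks have one real eigenvalue or one conjugate pair. A node with finite resolution is admissible.

\begin{lemma}\label{lem:threshold}
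A node is admissible if and only if, for each $v\geqslant0$, there are $a(v)\in\R$ and $\omega(v)>0$ such that:
\begin{enumerate}
\item[(a)] $\chi_{u+iv}$ is Hurwitz for $u<a(v)$;
\item[(b)] the imaginary roots of $\chi_{a(v)+iv}$ are $i\omega(v)$ alone if $v>0$, and $\pm i\omega(0)$ if $v=0$; they are simple and cross the axis with positive speed as $u$ increases.
\end{enumerate}
In that case $\delta=\osc_{v\geqslant0}a(v)$. Moreover, for any node and any $g<\delta$, the rule fails on a network with $N\leqslant4$ and gap larger than $g$.
\end{lemma}

We call $\omega_0=\omega(0)$ the \emph{onset frequency}. It is the frequency at which an isolated node starts to oscillate.

\begin{theorem}\label{th:structure}
Let a node with $n$ states have resolution $\delta<\infty$. Then $c^tb>0$. Rescale time so that $c^tb=1$, which does not change $\delta$. Then
\begin{equation}\label{eq:normal}
Z(s)=s+a_0+K(s),
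\end{equation}
where $a_0\in\R$ and $K$ is a proper positive real function with at most $n-1$ poles, such that
\begin{equation}\label{eq:lag}
\im K(i\omega_0)=-\omega_0,\qquad 0\leqslant\re K(i\omega_0)\leqslant\delta .
\end{equation}
If $K$ has no imaginary pole, then
\begin{equation}\label{eq:ripple}
\delta=\osc_{\omega\geqslant\omega_0}\re K(i\omega).
\end{equation}
\end{theorem}

In the time domain, \eqref{eq:normal} reads $\dot x=-a_0x-y+u$ with $y=K(s)x$. The self-gain and the coupling act on $x$ with no intermediate lag, and this is the fast positive loop. The passive filter $K$ closes a negative loop. By~\eqref{eq:lag}, its phase lag at the onset frequency is within $\arctan(\delta/\omega_0)$ of $\pi/2$.

For $n=2$ the only possibility is $Z(s)=s+\ell+k/(s+\eps)$ with $k>0$. This is the linearization of~\eqref{eq:JF}, with the leak and the feedback gain left free.

From now on $c^tb=1$. We call the poles of $K$, which are the zeros of $G$, the \emph{feedback poles}. For node~\eqref{eq:JF}, the only feedback pole is $-\eps$ and $\omega_0^2=\eps(1-\eps)$.

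\section{The exact limit on resolution}\label{sec:limit}

We now bound $\im K(i\omega_0)$ by the ripple~\eqref{eq:ripple}. Nothing is assumed about $\re K$ below $\omega_0$, where it may be far larger than the ripple. The first step is a pointwise inequality for fixed poles.

\begin{lemma}\label{lem:point}
Let $D$ be a real monic Hurwitz polynomial of degree $m\geqslant1$, and put
\[
B(\zeta)=\frac{D(-\zeta)}{D(\zeta)},\qquad C=\frac{B^{-1}+B}2,\qquad E=\frac{B^{-1}-B}2 .
\]
Let $h$ be the quotient by $D$ of a real polynomial of degree at most $m$. Suppose that $r(\zeta)=(h(\zeta)+h(-\zeta))/2$ satisfies $|r|\leqslant1$ on the imaginary axis. Then
\[
|r(\zeta)-h(\zeta)|\leqslant E(\zeta)\qquad\text{whenever }\zeta>0\text{ and }D(-\zeta)>0 .
\]
Equality at one such point forces $r=\pm C$.
\end{lemma}

A conformal map turns the integrated form of Lemma~\ref{lem:point} into a translation-invariant convex functional of the contributions of the poles. Jensen's inequality then shows that the best choice is to place all poles at $-\eps$.

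\begin{theorem}\label{th:bode}
Let $\eps,\omega_0>0$ and $m\geqslant1$. Let $K$ be a real proper rational function with at most $m$ poles, all in $\re s\leqslant-\eps$, and let $\Delta=\osc_{\omega\geqslant\omega_0}\re K(i\omega)$. Then
\begin{equation}\label{eq:bode}
|\im K(i\omega_0)|\leqslant\frac{\omega_0}{\eps}\,\Gamma_m\,\Delta .
\end{equation}
Equality holds if and only if $\re K(i\omega)=\mathrm{const}\pm\frac\Delta2T_m(X(\omega))$ for all $\omega\in\R$. The upper sign gives $\im K(i\omega_0)\leqslant0$.
\end{theorem}

\begin{theorem}\label{th:lower}
Let a node with $n$ states have finite resolution $\delta$, onset frequency $\omega_0$, and all feedback poles in $\re s\leqslant-\eps<0$. Then
\begin{equation}\label{eq:main}
\delta\ \geqslant\ \delta_n(\eps,\omega_0):=\frac{\eps}{\Gamma_{n-1}} .
\end{equation}
For each $g<\delta_n$, the node violates the rule on a network with at most four vertices and gap larger than $g$. Equality in~\eqref{eq:main} determines $Z$ up to an additive real constant.
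\end{theorem}

\begin{proof}
By~\eqref{eq:lag}, $K$ is not constant, so $n\geqslant2$. Substitute~\eqref{eq:lag} and~\eqref{eq:ripple} in~\eqref{eq:bode} with $m=n-1$. The network is given by Lemma~\ref{lem:threshold}. In the equality case, Theorem~\ref{th:bode} fixes $\re K(i\omega)$ up to a constant, and a stable real rational function is determined by its real part on the axis.
\end{proof}

\section{Designing optimal nodes}\label{sec:design}

\subsection{A cascade of identical lags}

Fix $n=m+1\geqslant2$ and $\eps,\omega_0>0$, and let $\delta=\delta_n(\eps,\omega_0)$. If $\omega=\eps\tan\psi$, then
\[
\re\Big(\frac{\eps}{\eps+i\omega}\Big)^{j}=\cos^j\psi\,\cos j\psi .
\]
For $j\geqslant1$, this is a polynomial of degree exactly $j$ in $\cos^2\psi$ with no constant term. Since $X=2\gamma^2\cos^2\psi-1$, there are unique real numbers $k_1,\dots,k_m$, with $k_m\neq0$, such that
\begin{equation}\label{eq:Kopt}
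K_*(s)=\sum_{j=1}^mk_j\Big(\frac\eps{s+\eps}\Big)^j\quad\text{satisfies}\quad
\re K_*(i\omega)=\frac\delta2\big(T_m(X(\omega))-(-1)^m\big).
\end{equation}
For a leak $\ell\in\R$, consider the node
\begin{equation}\label{eq:opt}
\dot x=-\ell x-\sum_{j=1}^mk_jy_j+S(u),\qquad
\dot y_j=\eps(y_{j-1}-y_j)\quad(1\leqslant j\leqslant m),\qquad y_0=x .
\end{equation}
It has $Z(s)=s+\ell+K_*(s)$. Extremality in Theorem~\ref{th:bode} does not by itself make this node admissible. For that we need its Nyquist curve to rise monotonically above $\omega_0$.

\begin{lemma}\label{lem:mono}
For node~\eqref{eq:opt}, $V(\omega_0)=0$, and for all $\omega\geqslant\omega_0$,
\[
V'(\omega)\geqslant\frac{\omega^2}{\eps^2+\omega^2},\qquad V(\omega)\leqslant\omega+\frac\delta2 .
\]
\end{lemma}

The next lemma extends to general $Z$ the supercriticality test of~\cite[Corollary~1]{JF}.

\begin{lemma}\label{lem:super}
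Consider a node $\dot\xi=F\xi+bS(u)$, $x=c^t\xi$, and a network on which (i) and (ii) of Definition~\ref{def:rule} hold. Suppose that $i\omega$ is a root of $\chi_{\alpha^*+\beta\mu}$, where $\mu$ is a simple eigenvalue of $A$ with a modulus-homogeneous eigenvector $w$. If $RV'-VR'>0$ at $\omega$, then the bifurcation is supercritical. It creates a stable cycle whose outputs are, to leading order, a multiple of $\re(we^{i\omega t})$.
\end{lemma}

\begin{theorem}\label{th:optimal}
For all $n=m+1\geqslant2$, $\eps,\omega_0>0$ and $\ell\in\R$, node~\eqref{eq:opt} has all feedback poles at $-\eps$, onset frequency $\omega_0$, and resolution exactly $\delta=\delta_n(\eps,\omega_0)$. If moreover
\begin{equation}\label{eq:leak}
\ell>\delta+m^2\delta\,(2+\delta/\omega_0),
\end{equation}
then a stable rhythm is born on every network with gap larger than $\delta$ and a modulus-homogeneous leading eigenvector.
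\end{theorem}

\subsection{The cost of a small gap}

\begin{corollary}\label{cor:cost}
The optimal resolution has the following properties.
\begin{enumerate}
\item[(a)] $\delta_n\geqslant\eps\,(n-1)^{-2}(1+2\omega_0/\eps)^{-(2n-4)}$. Hence, among nodes with a bounded number of states, $\delta/\omega_0\to0$ forces $\eps/\omega_0\to0$.
\item[(b)] For fixed $n$ and $\eps/\omega_0\to0$, $\delta_n\sim\binom{2n-4}{n-2}^{-1}\eps\,(\eps/\omega_0)^{2n-4}$.
\item[(c)] For fixed $\eps$ and $\omega_0$, the least number of states that achieves resolution at most $g$ is
\[
(1+o(1))\,\frac{\log(1/g)}{2\operatorname{arsinh}(\omega_0/\eps)}\qquad\text{as }g\to0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We have $U_{m-1}(\cosh\theta)=\sum_{j=0}^{m-1}e^{(m-1-2j)\theta}$, and $|U_{m-1}|\leqslant m$ on $[-1,1]$. Put $\rho=\gamma+\omega_0/\eps=\exp(\operatorname{arsinh}(\omega_0/\eps))$. Then $\Gamma_m\leqslant m^2\rho^{2m-2}$, and (a) follows from $\rho\leqslant1+2\omega_0/\eps$. The leading term of $\Gamma_m$ as a polynomial in $\gamma$ is $\binom{2m-2}{m-1}\gamma^{2m-2}$, which gives (b). Restricting the integral in~\eqref{eq:Gamma} to small $\psi$, and using $U_{m-1}(\cosh\theta)\geqslant e^{(m-1)\theta}$, shows that $\Gamma_m^{1/(2m)}\to\rho$. Together with Theorems~\ref{th:lower} and~\ref{th:optimal}, this gives (c).
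\end{proof}

Now keep the rate and frequency of~\eqref{eq:JF}, so that $\omega_0^2=\eps(1-\eps)$ and $\gamma^2=1/\eps$. Then
\[
\delta_2=\eps,\qquad\delta_3=\frac{\eps^2}2,\qquad\delta_4=\frac{\eps^3}{6-4\eps+\eps^2},\qquad
\delta_n\sim\binom{2n-4}{n-2}^{-1}\eps^{n-1}\quad(\eps\to0).
\]
For $n=2$ we get $k_1=1$, and~\eqref{eq:opt} with $\ell=1$ is node~\eqref{eq:JF}. That node therefore obeys the rule whenever $\eps$ is smaller than the gap, and this threshold is sharp over all networks. For $n=3$ the optimal node with $\ell=1$ is
\begin{equation}\label{eq:three}
\dot x=-x-(1-2\eps)y_1-y_2+S(u),\qquad\dot y_1=\eps(x-y_1),\qquad\dot y_2=\eps(y_1-y_2).
\end{equation}

\subsection{An excitatory ring}

The limitation is already visible with unit positive weights. Let $A$ be the adjacency matrix of the directed cycle on $N\geqslant3$ vertices. Its leading eigenvector is constant, so the rule predicts synchrony. Its gap is $2\beta\sin^2(\pi/N)$.

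\begin{proposition}\label{prop:ring}
Node~\eqref{eq:JF} obeys the rule on the directed cycle if and only if $\eps<(1+2\beta)\sin^2(\pi/N)$. If
\[
(1+2\beta)\sin^2(\pi/N)<\eps<(1+2\beta)\sin^2(2\pi/N),
\]
then the first bifurcation creates a stable travelling wave.
\end{proposition}

\begin{proof}
By the proof of Theorem~\ref{th:optimal}, $a(v)=R(\omega)$, where $\omega\geqslant\omega_0$ and $V(\omega)=v$. Here $R=1+\varrho$ with $\varrho=\eps^2/(\eps^2+\omega^2)\in(0,\eps]$. Also $V^2=(\eps-\varrho)^2(1-\varrho)/\varrho$, which is strictly decreasing in $\varrho$.

For $0<k<N$, the eigenvalue $\beta e^{2\pi ik/N}$ of $\beta A$ has real part $\beta-g_k$ and imaginary part $\pm v_k$, where $g_k=2\beta\sin^2(\pi k/N)$ and $v_k=g_k|\cot(\pi k/N)|$. This mode becomes critical before the synchronous one exactly when $a(v_k)<1+\eps-g_k$. Equivalently,
\[
g_k<\eps\quad\text{and}\quad v_k^2>g_k^2\,\frac{1-\eps+g_k}{\eps-g_k},
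\]
which simplifies to $\eps>(1+2\beta)\sin^2(\pi k/N)$. Equality gives a tie, in which case the rule also fails. This proves the first claim.

In the stated range, only $k=1$ and $k=N-1$ precede the synchronous mode. Their eigenvectors are modulus-homogeneous. Lemma~\ref{lem:super} applies because $R>0$, $V'>0$, $V\geqslant0$ and $R'<0$.
\end{proof}

Take $\eps=0.01$ and $\beta=1/2$. Node~\eqref{eq:JF} follows the prediction only for $N\leqslant44$, and it produces a stable wave instead for $45\leqslant N\leqslant88$. By Theorem~\ref{th:optimal}, node~\eqref{eq:three} produces a stable synchronous rhythm for every $N\leqslant444$.

\section{Discussion}\label{sec:disc}

For scalar coupling, a leading-eigenvector rule that is uniform over networks forces a mixed-feedback linearization. A small gap must then be paid for with slow feedback or with additional states, and~\eqref{eq:main} gives the exact exchange. The node of~\cite{JF} is optimal at its order, and each added state gains one power of $\eps$ at the same rate and frequency.

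The results are local at the first bifurcation in $\alpha$. They say nothing about large amplitudes, and we have not treated $\beta$ as the bifurcation parameter. Resolution is a worst case over all real adjacency matrices. The networks that realize the lower bound may have signed or large weights, and a restricted class can tolerate smaller gaps, as the ring shows. For coupling through several states we proved only Proposition~\ref{prop:nogo}. Finding the quantitative limit in that setting, and the limit for networks with bounded weights, remains open.

\appendices

\section{Some useful results}

We use four classical facts.

\emph{Positive real functions}~\cite{anderson}. A positive real rational function has no pole in $\re s>0$. Its poles on the imaginary axis and at infinity are simple, with positive residues. Subtracting the pole at infinity leaves a positive real function. An odd positive real function is a positive combination of terms $s$ and $s/(s^2+\eta^2)$ with $\eta\geqslant0$ (Foster's expansion).

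\emph{Schwarz's formula.} Let $W$ be analytic in $\re s>0$ and continuous in $\re s\geqslant0$. Suppose that $W\to0$ at infinity and that $\re W(it)=0$ for $|t|\geqslant1$. Then
\begin{equation}\label{eq:schwarz}
W(s)=\frac1\pi\int_{-1}^1\frac{\re W(it)}{s-it}\dd t .
\end{equation}
The formula extends by continuity to $s=i\omega$ with $|\omega|>1$.

\emph{Bode's relation}~\cite{bode}. If $K$ is real, proper and rational, with all poles in $\re s<0$, then
\begin{equation}\label{eq:hilbert}
-\im K(i)=\frac1\pi\int_\R\frac{\re K(it)-\re K(i)}{1-t^2}\dd t .
\end{equation}

\emph{Hopf bifurcation}~\cite{kuznetsov}. Suppose that a smooth family of vector fields $\mathcal F$ has an equilibrium at the origin, with no quadratic terms there. Suppose that a simple pair $\pm i\omega$ crosses the axis with positive speed, while all other eigenvalues have negative real part. Let $\mathbf q$ and $\mathbf p$ be right and left eigenvectors for $i\omega$ with $\mathbf p^t\mathbf q=1$. If $\re\big(\mathbf p^t\,\mathrm d^3\mathcal F(\mathbf q,\mathbf q,\bar{\mathbf q})\big)<0$, then a small stable cycle exists just after the crossing. To leading order, it is a multiple of $\re(\mathbf qe^{i\omega t})$.

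\section{Proofs of theorems}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
By Lemma~\ref{lem:threshold}, $a$ is bounded. Put $a_0=\inf a$. Then $\chi_z$ is Hurwitz whenever $\re z<a_0$, where the case $\im z<0$ follows by conjugation. Since $\chi_z$ is not always Hurwitz, $P\not\equiv0$. Also, $P$ and $Q$ have no common root in $\re s\geqslant0$.

If $\re s\geqslant0$ and $P(s)\neq0$, then $s$ is a root of $\chi_{Z(s)}$, so $\re Z(s)\geqslant a_0$. Thus $Z-a_0$ is positive real. It has a pole at infinity because $\deg P<\deg Q$. This pole is simple with positive coefficient, which means that $c^tb>0$. After rescaling time, subtracting it gives~\eqref{eq:normal}. The poles of $K$ are roots of $P$, so there are at most $n-1$ of them. Part (b) of Lemma~\ref{lem:threshold} gives
\begin{equation}\label{eq:curve}
Z(i\omega(v))=a(v)+iv ,
\end{equation}
and the case $v=0$ is~\eqref{eq:lag}.

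We claim that $\omega(v)$ is continuous on $[0,\infty)$. Fix $v_0$. For $u$ slightly above $a(v_0)$, the polynomial $\chi_{u+iv_0}$ has a root in $\re s>0$. So does $\chi_{u+iv}$ for $v$ near $v_0$. Hence $\limsup_{v\to v_0}a(v)\leqslant a(v_0)$.

The pairs $(a(v),\omega(v))$ are bounded near $v_0$, because $a$ is bounded and $\chi_z$ is monic. Let $(a',\omega')$ be one of their limit points as $v\to v_0$. Then $\chi_{a'+iv_0}(i\omega')=0$, so $a'\geqslant a(v_0)$, and therefore $a'=a(v_0)$. Since $\omega'\geqslant0$, part (b) gives $\omega'=\omega(v_0)$. This proves the claim.

Suppose now that $K$ has no imaginary pole. Then $V$ is continuous on $\R$, and $V(\omega(v))=v$ by~\eqref{eq:curve}. So $\omega(v)$ is injective and tends to infinity. Being continuous, it maps $[0,\infty)$ onto $[\omega_0,\infty)$. Finally, $a(v)=a_0+\re K(i\omega(v))$, and Lemma~\ref{lem:threshold} gives~\eqref{eq:ripple}.
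\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bode}]
If $\Delta=0$, then $K$ is constant and there is nothing to prove. Otherwise, rescale $s$ and apply a real affine map to $K$. We may then assume that $\omega_0=1$, that $\Delta=2$, and that $|\re K(it)|\leqslant1$ for $|t|\geqslant1$. We must prove that $|\im K(i)|\leqslant2\Gamma_m/\eps$. Let $-p_1,\dots,-p_m$ be the poles of $K$, padded with copies of $-\eps$ if there are fewer than $m$. This list is closed under conjugation.

\emph{Step 1: an integral over the low frequencies.}
Put $\zeta(s)=\sqrt{1+s^2}$ and $q_j=\sqrt{1+p_j^2}$, using the principal branch. The map $\zeta$ sends $\re s>0$ into $\re\zeta>0$. It extends continuously to the axis, where $\zeta(it)=\sqrt{1-t^2}$ for $|t|\leqslant1$ and $\zeta(it)$ is imaginary for $|t|\geqslant1$. The polynomial $D(\zeta)=\prod_j(q_j+\zeta)$ is real and Hurwitz, and
\[
D(\zeta)D(-\zeta)=\prod_j(p_j^2-s^2).
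\]
Hence $(K(s)+K(-s))/2=r(\zeta)$, where $r$ is even, real and proper, with denominator $D(\zeta)D(-\zeta)$. Partial fractions give $r(\zeta)=(h(\zeta)+h(-\zeta))/2$ with $h$ as in Lemma~\ref{lem:point}. We have $|r|\leqslant1$ on the imaginary $\zeta$-axis, and $h(\infty)=K(\infty)$.

The function $K(s)-h(\zeta(s))$ tends to zero at infinity, and its real part vanishes at $s=it$ for $|t|\geqslant1$. By~\eqref{eq:schwarz},
\begin{equation}\label{eq:rep}
K(s)=h(\zeta(s))+\frac1\pi\int_{-1}^1\frac{(r-h)(\sqrt{1-t^2})}{s-it}\dd t .
\end{equation}
The numerator is even in $t$. It is $O(\sqrt{1-t^2})$ because $r(0)=h(0)$. Let $s\to i$ horizontally. By dominated convergence, and because $h(0)$ is real,
\begin{equation}\label{eq:edge}
-\im K(i)=\frac1\pi\int_{-1}^1\frac{(r-h)(\sqrt{1-t^2})}{1-t^2}\dd t .
\end{equation}

For $\zeta=\sqrt{1-t^2}$ with $|t|<1$, we have $D(\zeta)D(-\zeta)=\prod_j|p_j+it|^2>0$, so $D(-\zeta)>0$. Thus $\Phi=-\log B(\zeta)$ is positive, and $E=\sinh\Phi$. Substitute $t=\tanh\tau$, so that $\dd t/(1-t^2)=\dd\tau$ and $\zeta=1/\cosh\tau$. Lemma~\ref{lem:point} gives
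\begin{equation}\label{eq:fixed}
|\im K(i)|\leqslant\frac1\pi\int_\R\sinh\Phi\dd\tau ,
\end{equation}
and equality forces $r=\pm C$. Conversely, if $r=C$ then $h=B$, and $-\im K(i)$ equals the right-hand side.

\emph{Step 2: optimization over the poles.}
Write $p_j=\tan(\theta_j+i\tau_j)$ with $0<\theta_j<\pi/2$ and $\tau_j\in\R$. Then $q_j=1/\cos(\theta_j+i\tau_j)$, and
\[
\eps\leqslant\re p_j=\frac{\sin2\theta_j}{\cos2\theta_j+\cosh2\tau_j}\leqslant\tan\theta_j .
\]
Therefore $\theta_j\geqslant\theta_*:=\arctan\eps$, with equality only if $p_j=\eps$. Define
\[
\varphi_\theta(\tau)=\log\frac{\cosh\tau+\cos\theta}{\cosh\tau-\cos\theta},
\]
which is positive and strictly decreasing in $\theta\in(0,\pi/2)$. The identity
\[
|\cosh\tau\pm\cos(\theta+i\tau')|^2=\big(\cosh(\tau+\tau')\pm\cos\theta\big)\big(\cosh(\tau-\tau')\pm\cos\theta\big)
\]
gives
\[
\log\left|\frac{q_j+\zeta}{q_j-\zeta}\right|=\frac{\varphi_{\theta_j}(\tau+\tau_j)+\varphi_{\theta_j}(\tau-\tau_j)}2 .
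\]
Summing over $j$ and using closure under conjugation, we obtain $\Phi=\sum_j\varphi_{\theta_j}(\tau-\tau_j)$. Since $\sinh$ is convex on $[0,\infty)$ and $\dd\tau$ is translation invariant,
\begin{equation}\label{eq:jensen}
\int_\R\sinh\Phi\dd\tau\leqslant\frac1m\sum_{j=1}^m\int_\R\sinh(m\varphi_{\theta_j})\dd\tau\leqslant\int_\R\sinh(m\varphi_{\theta_*})\dd\tau .
\end{equation}
Equality holds throughout exactly when every $p_j=\eps$.

\emph{Step 3: the extremal value.}
Let every $p_j=\eps$ and put $q=\sqrt{1+\eps^2}$. Then $B=((q-\zeta)/(q+\zeta))^m$. At $s=it$,
\[
C=T_m\Big(\frac{q^2+\zeta^2}{q^2-\zeta^2}\Big)=T_m(X(t)).
\]
Let $\widehat K$ be the stable real rational function with this real part on the axis; it exists by the argument preceding~\eqref{eq:Kopt}. By Step 1,
\[
-\im\widehat K(i)=\frac1\pi\int_\R\sinh(m\varphi_{\theta_*})\dd\tau .
\]
We also compute this number from~\eqref{eq:hilbert}. Note that $X(t)-1=2(1-t^2)/(\eps^2+t^2)$. The substitution $t=\eps\tan\psi$ gives $X=2\gamma^2\cos^2\psi-1$, and then~\eqref{eq:TU} yields
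\begin{equation}\label{eq:value}
\frac1\pi\int_\R\sinh(m\varphi_{\theta_*})\dd\tau
=\frac2\pi\int_\R\frac{T_m(X)-1}{X-1}\,\frac{\dd t}{\eps^2+t^2}
=\frac{2\Gamma_m}{\eps}.
\end{equation}
Equations~\eqref{eq:fixed}, \eqref{eq:jensen} and~\eqref{eq:value} prove the inequality and its equality case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
Here $P=(s+\eps)^m$, and $\re Z$ is bounded below on $\re s\geqslant0$. So $\chi_{u+iv}$ is Hurwitz for very negative $u$. It remains Hurwitz until a root reaches the axis, which first happens at
\[
a(v)=\min\{R(\omega):\ \omega\in\R,\ V(\omega)=v\}.
\]
By Lemma~\ref{lem:mono}, the odd function $V$ maps $[\omega_0,\infty)$ increasingly onto $[0,\infty)$. By~\eqref{eq:Kopt}, every value of $R$ on $|\omega|<\omega_0$ exceeds every value of $R$ on $|\omega|\geqslant\omega_0$, since $T_m(X)>1$ for $X>1$.

For $v>0$, the minimum is therefore attained only at the unique $\omega>\omega_0$ with $V(\omega)=v$. For $v=0$, it is attained only at $\pm\omega_0$. At these points $Z'(i\omega)=V'-iR'$ has positive real part. Hence the roots are simple, and they move with velocity $1/Z'(i\omega)$, whose real part is positive. By Lemma~\ref{lem:threshold}, the node is admissible and its resolution is $\osc_{\omega\geqslant\omega_0}R=\delta$.

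For $\omega\geqslant\omega_0$ we have $R\geqslant\ell-\delta$. Since $|T_m'|\leqslant m^2$ on $[-1,1]$, we also have $|R'|\leqslant2m^2\delta\omega/(\eps^2+\omega^2)$. Lemma~\ref{lem:mono} now gives
\[
\frac{V|R'|}{V'}\leqslant2m^2\delta\,\frac{\omega+\delta/2}{\omega}\leqslant m^2\delta\Big(2+\frac\delta{\omega_0}\Big).
\]
Under~\eqref{eq:leak}, it follows that $RV'-VR'>0$, and Lemma~\ref{lem:super} applies.
\end{proof}

\section{Proofs of lemmata}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Suppose that $\chi_z$ is Hurwitz for some $z$. Then any eigenvector $e$ of a matrix $F+z'bc^t$ with an imaginary eigenvalue satisfies $c^te\neq0$. Otherwise, that eigenvalue would be a root of every $\chi_z$. So a critical mode $w\otimes e$ has outputs equal to a nonzero multiple of $w$.

On a network with infinite gap, \eqref{eq:modes} consists of one real factor $\chi_z$ or of two conjugate factors $\chi_z\chi_{\bar z}$, where $z=\alpha+\beta\mu_1$. Condition (i) is then (a). Conditions (ii) and (iii) are (b), because (iii) says that $+i\omega$ is a root of $\chi_z$. This proves the equivalence.

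Let the node be admissible, and consider a network with gap larger than $\osc a$. Put $v_1=\beta\im\mu_1$ and $\alpha^*=a(v_1)-\beta\re\mu_1$. For $\alpha\leqslant\alpha^*$, every non-leading eigenvalue $\mu$ satisfies
\[
\alpha+\beta\re\mu<a(v_1)-\osc a\leqslant a(\beta|\im\mu|).
\]
Its factor in~\eqref{eq:modes} is therefore Hurwitz, and the rule holds.

Conversely, let $0\leqslant g<\osc a$. Choose $v,v'\geqslant0$ and $g'$ with $g<g'<a(v)-a(v')$. Let $\beta A$ be real with eigenvalues $\pm iv$ and $-g'\pm iv'$, where a real eigenvalue is listed once. Then $N\leqslant4$ and the gap is $g'$. The origin first loses stability at $\alpha=a(v')+g'<a(v)$, where the leading factors are still Hurwitz. So the rule fails, and $\delta=\osc a$.

A node that is not admissible fails on a network with $N\leqslant2$ and infinite gap. This completes the proof of the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
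We have $|B|<1$ in $\re\zeta>0$, $|B|=1$ on the imaginary axis, and $B(-\zeta)=1/B(\zeta)$. Hence $C/E=(1+B^2)/(1-B^2)$ is odd and positive real. Its poles are the points $\pm i\eta_k$, including $0$ and $\infty$, at which $B$ takes a value $\sigma_k\in\{1,-1\}$. Foster's expansion reads
\[
C/E=\sum_kf_k ,
\]
where $f_k$ is a positive multiple of $\zeta/(\zeta^2+\eta_k^2)$, or of $\zeta$ if $\eta_k=\infty$. Put $r_k=r(i\eta_k)\in[-1,1]$.

The function $r/E$ is a polynomial divided by $D(\zeta)^2-D(-\zeta)^2$, so it has no poles other than these. Near $\pm i\eta_k$ it is the product of $C/E$ and $r/C$, and $r/C$ takes the value $\sigma_kr_k$ there. Comparing principal parts and using oddness, we get
\begin{equation}\label{eq:interp}
r=\sum_k\sigma_kr_k\,Ef_k .
\end{equation}

Each function $(\sigma_k-B)f_k$ is real, rational and bounded in $\re\zeta\geqslant0$, because the first factor cancels the poles of the second. On the imaginary axis, $f_k$ is imaginary and $E=-i\im B$. So the real part of $(\sigma_k-B)f_k$ on the axis is $Ef_k$. The real part of $h$ on the axis is $r$. It follows from~\eqref{eq:interp} that
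\[
h=\sum_k\sigma_kr_k(\sigma_k-B)f_k ,
\]
since both sides are real, bounded in the half-plane, and have the same real part on its boundary. Subtracting, and using $E+B=C$, gives
\begin{equation}\label{eq:diff}
r-h=\sum_k\sigma_kr_k\,(C-\sigma_k)f_k .
\end{equation}

If $\zeta>0$ and $D(-\zeta)>0$, then $0<B<1$. Hence $C>1$, and every $(C-\sigma_k)f_k$ is positive. The choice $h=B$ has $r=C$ and $\sigma_kr_k=1$, so~\eqref{eq:diff} shows that $\sum_k(C-\sigma_k)f_k=C-B=E$. Therefore $|r-h|\leqslant E$. Equality requires the numbers $\sigma_kr_k$ to be all $1$ or all $-1$, and then $r=\pm C$ by~\eqref{eq:interp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
The statement is unchanged when $s$, $\eps$, $\omega_0$, $\delta$ and $K_*$ are divided by $\omega_0$, so assume $\omega_0=1$. In the notation of the proof of Theorem~\ref{th:bode}, $K_*=\frac\delta2\widehat K+\mathrm{const}$. By~\eqref{eq:value}, $V(1)=1-\delta\Gamma_m/\eps=0$. Since $\sinh(m\varphi)\geqslant m\sinh\varphi$ for $\varphi\geqslant0$, the same equation gives $\Gamma_m\geqslant m\Gamma_1=m$. Thus $m\delta\leqslant\eps$.

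Put $q=\sqrt{1+\eps^2}$ and, for $|t|<1$ and $\omega>1$,
\[
\phi(t)=\log\frac{q+\sqrt{1-t^2}}{q-\sqrt{1-t^2}},\qquad
\vartheta(\omega)=2\arctan\frac{\sqrt{\omega^2-1}}q .
\]
Then $B(\zeta(i\omega))=e^{-im\vartheta}$. Formula~\eqref{eq:rep} with $h=B$ gives
\begin{equation}\label{eq:V}
V(\omega)=\omega-\frac\delta2\left(\sin m\vartheta+\frac1\pi\int_{-1}^1\frac{\sinh m\phi(t)}{\omega-t}\dd t\right).
\end{equation}
The integral is positive, so $V\leqslant\omega+\delta/2$.

Next apply~\eqref{eq:schwarz} to $W(s)=2\log(\eps+s)-2\log(q+\zeta(s))$. Its real part at $s=it$ is $-\phi(t)$ for $|t|<1$ and zero otherwise. Taking imaginary parts at $s=i\omega$ gives
\[
2\arctan\frac\omega\eps-\vartheta(\omega)=\frac1\pi\int_{-1}^1\frac{\phi(t)}{\omega-t}\dd t ,
\]
and hence
\[
\vartheta'(\omega)=\frac{2\eps}{\eps^2+\omega^2}+\frac1\pi\int_{-1}^1\frac{\phi(t)}{(\omega-t)^2}\dd t>0 .
\]
Differentiate~\eqref{eq:V} and use $\cos m\vartheta\leqslant1$. This gives
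\[
V'(\omega)\geqslant1-\frac{m\delta\eps}{\eps^2+\omega^2}+\frac\delta{2\pi}\int_{-1}^1\frac{\sinh m\phi(t)-m\phi(t)}{(\omega-t)^2}\dd t
\geqslant\frac{\omega^2}{\eps^2+\omega^2}.
\]
Both bounds extend to $\omega=1$ by continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
Put $z=\alpha^*+\beta\mu$, so that $z=R(\omega)+iV(\omega)$. Normalize $|w_j|=1$, and let $\tilde w$ be the left eigenvector of $A$ for $\mu$ with $\tilde w^tw=1$. Let $e$ and $\tilde e$ be right and left eigenvectors of $F+zbc^t$ for $i\omega$, with $c^te=1$ and $\tilde e^te=1$. The derivative of this eigenvalue with respect to $z$ equals both $(\tilde e^tb)(c^te)$ and $1/Z'(i\omega)$. Hence $\tilde e^tb=1/Z'(i\omega)$.

Take $\mathbf q=w\otimes e$ and $\mathbf p=\tilde w\otimes\tilde e$. The network vector field $\mathcal F$ has no quadratic terms, because $S''(0)=0$. Along $\mathbf q$, the input of node $j$ is $zw_j$. Therefore
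\[
\mathbf p^t\,\mathrm d^3\mathcal F(\mathbf q,\mathbf q,\bar{\mathbf q})
=S'''(0)\,|z|^2z\,(\tilde e^tb)\sum_j\tilde w_jw_j|w_j|^2
=S'''(0)\,|z|^2\,\frac z{Z'(i\omega)} .
\]
Since $Z'(i\omega)=V'-iR'$, the real part of $z/Z'(i\omega)$ is $(RV'-VR')/|Z'(i\omega)|^2>0$. As $S'''(0)<0$, the Hopf criterion of Appendix~A applies.
\end{proof}

\end{document}
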